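\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sD}{\sigma_{\mathrm{D}}}
\newcommand{\ssep}{\sigma_{\mathrm{sep}}}

\title{A Characterisation of Compiled Preferences in Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgrande, Schaub and Tompits compile preferences among rules into ordinary logic programs, so that rules are applied in order of preference. They show that the resulting semantics obeys the two principles of Brewka and Eiter. We prove a converse for finite normal programs with a static order. We consider all semantics that select among answer sets and meet two invariance conditions: the unnamed rules may be replaced by a program that is equivalent, up to auxiliary atoms, in all normal contexts; and the parts of the named rules may be abbreviated by new atoms.

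Under the first condition, Principle~II holds for unnamed rules exactly when the semantics has a compilation that leaves these rules untouched. Where it fails, recognising preferred answer sets is NP-hard or coNP-hard. Under both conditions, the two principles force each preferred answer set to have a derivation in which every overridden rule is defeated before any lower rule is applied. Among the semantics that also respect stratification, there is a least and a greatest one. Both agree with that of Delgrande, Schaub and Tompits whenever named rules draw their prerequisites from higher and unnamed rules only. Two further principles on prerequisites single out that semantics on all programs.
\end{abstract}

\section{Introduction}

When two defeasible rules conflict, we often know which should give way. A contract overrides a custom, and a rule about penguins overrides a rule about birds. Such knowledge has been read in two ways \citep{dstw04}. On the \emph{descriptive} reading, preferences compare finished answer sets by the rules that they use. On the \emph{prescriptive} reading, they dictate the order in which rules are considered while an answer set is built.

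\citet{dst00} take the second reading and implement it by compilation. Named rules receive control atoms that delay their application, and the result is an ordinary logic program. They prove that, for a static order, this program yields the \emph{order-preserving} answer sets, and that these obey Principles~I and~II of \citet{be99}. They offer order preservation as one strategy among many, and compilation as a methodology in which others can be encoded. Two questions follow. Which semantics does the methodology reach? And how much of the strategy was a matter of choice? Later work approached both through examples, by compiling and comparing further semantics \citep{dst03,sw03}.

In this paper we answer both questions for all semantics that select among the answer sets of finite, statically ordered normal programs and meet two invariance conditions. A semantics is \emph{extensional} if the unnamed rules matter only through their behaviour in normal contexts, with auxiliary atoms hidden. It is \emph{transparent} if the heads and bodies of named rules may be abbreviated by new atoms. Neither condition mentions the order. Both hold for every descriptive semantics that looks only at which named rules generate which answer sets.

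We obtain three results. First, for an extensional semantics, Principle~II for unnamed rules is \emph{equivalent} to the existence of a compilation that leaves these rules untouched. If it fails, recognising preferred answer sets is NP-hard or coNP-hard, even for a fixed set of named rules (Theorem~\ref{thm:dich}). So, unless $\mathrm{P}=\mathrm{NP}$, such compilations reach every extensional semantics with polynomial-time recognition.

Second, for an extensional and transparent semantics, Principles~I and~II \emph{imply} the prescriptive treatment of defeat (Theorem~\ref{thm:main}). Suppose we also ask that an order which merely follows a stratification should not discard the answer set. Then there is a least and a greatest admissible semantics. Where named rules draw their prerequisites from higher and unnamed rules only, exactly one semantics is left, that of Delgrande, Schaub and Tompits. Two more principles determine it on all programs (Theorem~\ref{thm:exact}).

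Third, giving up Principle~II has a computational price. An extensional, transparent semantics that obeys Principle~I, and departs even once from the prescriptive treatment of defeat, has an NP-hard or coNP-hard recognition problem. If Principle~I is read as in default logic, it has no polynomial-time translation into normal programs at all, unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem~\ref{thm:noII}). This covers every such semantics that selects an answer set whenever one exists.

After fixing notation, we state the principles and the characterisation. We then determine the scope of compilation and use it to prove the characterisation. Refinements follow, including a version for a weaker form of extensionality. Earlier work is discussed in the section before the conclusion.

\section{Definitions and Notation}

We assume an infinite supply of propositional atoms. A \emph{rule} $r$ has the form
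\[
a\leftarrow b_1,\dots,b_m,\naf c_1,\dots,\naf c_n .
\]
We write $\head(r)=a$, $\body^+(r)=\{b_1,\dots,b_m\}$ and $\body^-(r)=\{c_1,\dots,c_n\}$. The $b_i$ are the \emph{prerequisites} of $r$, and $r$ is \emph{basic} if $n=0$. A \emph{constraint} is a body without a head. A \emph{program} $P$ is a finite set of rules and constraints, and $\At(P)$ is its set of atoms. For consistent answer sets, classical negation is expressed as usual by new atoms and constraints \citep{gl91}.

A set $X$ of atoms \emph{enables} $r$ if $\body^+(r)\subseteq X$, and \emph{defeats} $r$ if $\body^-(r)\cap X\neq\emptyset$. The rule is \emph{generating} for $X$ if it is enabled and not defeated. It is \emph{overridden} in $X$ if it is both enabled and defeated. The reduct $P^X$ consists of $\head(r)\leftarrow\body^+(r)$ for the rules $r\in P$ not defeated by $X$. The least set closed under a set $Q$ of basic rules is $\Cn(Q)$; we identify atoms with facts. Then $X$ is an \emph{answer set} of $P$, written $X\in\AS(P)$, if $X=\Cn(P^X)$ and $X$ violates no constraint of $P$. No answer set properly contains another.

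For a family $\mathcal X$ of sets and a finite set $U$ of atoms, let $\mathcal X|_U=\{X\cap U\mid X\in\mathcal X\}$. We write $P\sqsubseteq_U P'$ if
\[
\AS(P\cup Q)|_U\subseteq\AS(P'\cup Q)|_U\quad\text{for every program $Q$ with $\At(Q)\subseteq U$,}
\]
and $P\equiv_U P'$ if this holds in both directions. This is strong equivalence relative to $U$, with projection \citep{etw05}. Its contexts $Q$ are normal programs, like all programs of our language.

Three constructions recur. First, for $X\subseteq U$, the set $\fix_U(X)$ consists of the constraints $\leftarrow\naf a$ for $a\in X$ and $\leftarrow a$ for $a\in U\setminus X$. It admits just the sets whose $U$-part is $X$. The single constraint that excludes just these sets forms $\ex_U(X)$.

Second, the \emph{sum} $P_1\oplus\dots\oplus P_k$ uses fresh atoms $s_1,\dots,s_k$. For each $i$, it has a rule with head $s_i$ and body $\{\naf s_j\mid j\neq i\}$, and all members of $P_i$ with $s_i$ added as a prerequisite. The empty sum is the constraint with empty body. If no $s_i$ occurs in $Q$, then splitting \citep{lt94} at the $s_i$ gives
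\begin{equation}\label{eq:sum}
\AS\Bigl(Q\cup\bigoplus_i P_i\Bigr)=\{X\cup\{s_i\}\mid 1\le i\le k,\ X\in\AS(Q\cup P_i)\}.
\end{equation}

Third, for a CNF formula $\varphi$ over fresh atoms, $G_\varphi$ has the rules $y\leftarrow\naf y'$ and $y'\leftarrow\naf y$ for each variable $y$, and one constraint per clause. Its answer sets correspond to the models of $\varphi$.

\section{Semantics for Ordered Programs}

An \emph{ordered program} is a triple $\Pi=(R,<,P)$. Here $R$ is a finite set of rules with distinct names, $<$ is a strict partial order on $R$, and $P$ is a program, the \emph{unnamed part}. Named rules are identified by their names, and $r<r'$ means that $r'$ is the higher, preferred rule. The answer sets of $\Pi$ are those of $R\cup P$. A \emph{semantics} is any function $\sigma$ with $\sigma(\Pi)\subseteq\AS(R\cup P)$. The members of $\sigma(\Pi)$ are \emph{preferred}, and semantics are compared by pointwise inclusion.

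To abbreviate the parts of the named rules, take fresh atoms $h_r,p_r,d_r$ for each $r\in R$, called \emph{tags}. Let $R^*$ consist of the rules $h_r\leftarrow p_r,\naf d_r$, with the names and order of $R$. Let $P^*$ be $P$ together with, for each $r\in R$,
\[
\head(r)\leftarrow h_r,\qquad p_r\leftarrow\body^+(r),\qquad d_r\leftarrow c\quad(c\in\body^-(r)).
\]
Put $\Pi^*=(R^*,<,P^*)$. Unfolding the tags shows that deleting them is a bijection from the answer sets of $\Pi^*$ to those of $\Pi$. We denote its inverse by $X\mapsto X^*$.

\begin{definition}
A semantics $\sigma$ is \emph{extensional} if $\sigma(R,<,P)|_U=\sigma(R,<,P')|_U$ whenever $\At(R)\subseteq U$ and $P\equiv_U P'$. It is \emph{transparent} if $\sigma(\Pi^*)=\{X^*\mid X\in\sigma(\Pi)\}$ for every $\Pi$ and every choice of tags.
\end{definition}

We use three principles. The first two are due to \citet{be99}. The third is a property that \citet{sw03} establish for existing semantics.

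\begin{description}
\item[Principle I.] Let $X$ and $Y$ be answer sets whose generating rules, named and unnamed, are $G\cup\{g\}$ and $G\cup\{z\}$, where $g,z\notin G$. If $g<z$, then $X$ is not preferred.
\item[Principle II.] If $X$ is preferred and does not enable the rule $r$, then $X$ stays preferred when $r$ is added. The rule may be added unnamed, or named with any strict partial order that agrees with $<$ on $R$.
\item[Principle S.] Suppose that $\Pi$ has no constraints, and that some map $\lambda$ from atoms to integers satisfies $\lambda(b)\le\lambda(\head(r))$ and $\lambda(c)<\lambda(\head(r))$ for all rules $r$, $b\in\body^+(r)$ and $c\in\body^-(r)$. If also $\lambda(\head(r'))<\lambda(\head(r))$ whenever $r<r'$, then the unique answer set of $\Pi$ is preferred.
\end{description}

We turn to order preservation. Let $X$ be an answer set of $\Pi$, and let $\Gamma$ be the set of its \emph{named} generating rules. For $J\subseteq\Gamma$, put
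\[
H(J)=\Cn\bigl(P^X\cup\{\head(g)\mid g\in J\}\bigr),
\]
so that $H(\Gamma)=X$. Given an enumeration $g_1,\dots,g_m$ of $\Gamma$, write $H_i=H(\{g_1,\dots,g_i\})$. The enumeration is \emph{grounded} if $H_{i-1}$ enables $g_i$ for every $i$.

\begin{definition}
Consider the following conditions on an enumeration of $\Gamma$, each required for all $i$ and all $r\in R$ with $g_i<r$:
\begin{description}
\item[(C1)] if $r$ is generating for $X$, then $r$ precedes $g_i$;
\item[(C2)] if $r$ is overridden in $X$, then $H_{i-1}$ defeats $r$;
\item[(C3)] if $r$ is overridden in $X$, then $H_{i-1}$ enables $r$.
\end{description}
We put $X$ into $\smax(\Pi)$ if some grounded enumeration satisfies (C2), into $\sD(\Pi)$ if one satisfies (C1) and (C2), and into $\smin(\Pi)$ if one satisfies all three.
\end{definition}

The members of $\sD(\Pi)$ are the $<$-preserving answer sets of \citet[Definition~3]{dst00}. That definition also enumerates the unnamed rules, which we apply as early as possible. The inclusions $\smin\subseteq\sD\subseteq\smax$ are proper. With $(b\leftarrow)<(a\leftarrow b)$, only $\smax$ selects $\{a,b\}$. With $(b\leftarrow)<(c\leftarrow b,\naf a)$ and the unnamed fact $a$, the set $\{a,b\}$ is selected by $\sD$ but not by $\smin$.

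In both examples a rule takes a prerequisite from a lower rule. Say that an atom $a$ \emph{rests on} $r'\in R$ if there is a chain $a=a_0,\dots,a_k=\head(r')$, $k\ge0$, in which each $a_{j+1}$ is a prerequisite of an unnamed rule with head $a_j$. Call $\Pi$ \emph{aligned} if the prerequisites of each $r\in R$ rest only on rules $r'>r$. For instance, $\Pi$ is aligned if its named rules have no prerequisites, whatever its unnamed part.

Our main result is the following characterisation.

\begin{theorem}\label{thm:main}
Let $\sigma$ be an extensional and transparent semantics.
\begin{enumerate}
\item If $\sigma$ obeys Principles I and II, then $\sigma\subseteq\smax$.
\item If $\sigma$ obeys Principles II and S, then $\smin\subseteq\sigma$.
\item Each of $\smin$, $\sD$ and $\smax$ is extensional and transparent, and obeys Principles I, II and S.
\item If $\sigma$ obeys Principles I, II and S, then $\sigma(\Pi)=\sD(\Pi)$ for every aligned $\Pi$.
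\end{enumerate}
\end{theorem}

As an illustration, take the penguin program discussed by \citet{dst03}:
\[
\begin{array}{ll}
r_1:\ \neg f\leftarrow p,\naf f & \qquad f\leftarrow w,\naf\neg f\\
r_2:\ w\leftarrow b,\naf\neg w & \qquad b\leftarrow p\\
r_2<r_1 & \qquad p\leftarrow
\end{array}
\]
Its answer sets are $\{p,b,w,\neg f\}$ and $\{p,b,w,f\}$. Both use $r_2$, so Principle~I does not compare them. But the program is aligned, and in the second answer set $H_0=\{p,b\}$ does not defeat $r_1$. So every semantics covered by part~4 selects the first answer set alone.

\section{The Scope of Compilation}\label{sec:scope}

Throughout this section we fix a named part $(R,<)$, and write $V=\At(R)$ and $S(P)=\sigma(R,<,P)$. The \emph{recognition problem} for $(R,<)$ asks, given $P$ and $X$, whether $X\in S(P)$.

\begin{definition}
A \emph{modular compilation} of $(R,<)$ is a program $T$ such that $S(P)=\AS(T\cup P)|_{V\cup\At(P)}$ for every $P$, once the atoms of $T$ outside $V$ are renamed apart from those of $P$.
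\end{definition}

The implemented compiler of \citet{dst00} works in this way, rewriting named rules only. To see what such a program can observe of $P$, we record the order in which the two exchange atoms.

A \emph{trace} is a sequence $t=a_1\dots a_k$ of distinct atoms of $V$, each marked as an \emph{input} or an \emph{output}. Let $|t|$ be its set of atoms, and let $\bar t$ be $t$ with the marks exchanged. A program $P$ \emph{realises $t$ with $X$} if
\begin{description}
\item[(R1)] $X\cap V=|t|$ and $X\in\AS(P\cup|t|)$; and
\item[(R2)] $a_j\in\Cn(P^X\cup\{a_1,\dots,a_{j-1}\})$ for each output $a_j$.
\end{description}
The program $[t]$ consists of $\fix_V(|t|)$ and the rules $a_j\leftarrow a_1,\dots,a_{j-1}$ for the outputs $a_j$. It realises $t$ with $|t|$.

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item If $P$ and $Q$ share no atom outside $V$, then the answer sets of $P\cup Q$ are the sets $X\cup Y$ such that, for some $t$, $P$ realises $t$ with $X$ and $Q$ realises $\bar t$ with $Y$.
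\item $P$ realises $t$ with $X$ iff $X\in\AS(P\cup[\bar t\,])$.
\item $P\equiv_V\bigoplus_t[t]$, where $t$ ranges over the traces realised by $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Given $t$, $X$ and $Y$, the set $Z=X\cup Y$ agrees with $X$ on $\At(P)$ and with $Y$ on $\At(Q)$. So $Z$ violates no constraint and is closed under $(P\cup Q)^Z=P^X\cup Q^Y$. By (R2) and induction along $t$, the set $\Cn(P^X\cup Q^Y)$ contains $|t|$. By (R1) it then contains $X$ and $Y$.

Conversely, let $Z\in\AS(P\cup Q)$. Put $X=Z\cap(V\cup\At(P))$ and $Y=Z\cap(V\cup\At(Q))$. Derive $Z$ one atom at a time, charging each step to $P^X$ or to $Q^Y$. Let $t$ list $Z\cap V$ in this order, the outputs being the atoms charged to $P^X$. Each prerequisite of a step charged to $P^X$ lies in $V$ or is itself charged to $P^X$. By induction, every atom charged to $P^X$ follows from $P^X$ and the earlier atoms of $t$. This gives (R1) and (R2) for $P$, and the argument for $Q$ is symmetric.

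2. One direction follows from part~1. For the other, let $X\in\AS(P\cup[\bar t\,])$. The constraints give $X\cap V=|t|$, and all heads in $[\bar t\,]$ lie in $|t|$, so (R1) holds. Suppose that an output $a_j$ of $t$ is missing from $K=\Cn(P^X\cup\{a_1,\dots,a_{j-1}\})$. Each rule of $[\bar t\,]$ has its head among $a_1,\dots,a_{j-1}$ or has $a_j$ as a prerequisite. So $K$ is closed under these rules, whence $X\subseteq K$, a contradiction.

3. Let $\At(Q)\subseteq V$. By part~1, $\AS(P\cup Q)|_V$ consists of the sets $|t|$ such that $P$ realises $t$ and $Q$ realises $\bar t$. By part~2, the latter means $|t|\in\AS(Q\cup[t])$. Now use~(\ref{eq:sum}).
\end{proof}

Say that $S$ is \emph{determined by traces} if there is a set $\mathcal A$ of traces such that $X\in S(P)$ iff $P$ realises some $t\in\mathcal A$ with $X$. By Lemma~\ref{lem:trace}, this says that
\begin{equation}\label{eq:det}
S(P)=\bigcup_{t\in\mathcal A}\AS(P\cup[\bar t\,])\quad\text{for all }P.
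\end{equation}
Each $[\bar t\,]$ is a context over $V$. So a semantics that is determined by traces for every named part is extensional. The next result says when the converse holds.

\begin{theorem}\label{thm:dich}
Let $\sigma$ be extensional. For each named part $(R,<)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ obeys Principle II for the addition of unnamed rules;
\item[(b)] $S$ is determined by traces;
\item[(c)] $(R,<)$ has a modular compilation.
\end{enumerate}
If they hold, the recognition problem for $(R,<)$ is in $\mathrm P$. Otherwise it is NP-hard or coNP-hard under polynomial-time many-one reductions.
\end{theorem}

The proof goes through two properties of $S$:
\begin{description}
\item[(Mon)] If $V\subseteq U$ and $P\sqsubseteq_U P'$, then $S(P)|_U\subseteq S(P')|_U$.
\item[(Con)] If $X\in S(P)$ violates no member of a set $C$ of constraints, then $X\in S(P\cup C)$.
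\end{description}

\begin{lemma}\label{lem:mc}
Let $\sigma$ be extensional.
\begin{enumerate}
\item Statement (a) implies (Mon) and (Con).
\item (Mon) and (Con) together imply (b).
\item If (Mon) fails, the recognition problem is coNP-hard.
\item If (Con) fails, the recognition problem is NP-hard.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $X\in S(P)$, and let $e,f$ be fresh. For (Con), put $U=V\cup\At(P\cup C)$. Form $P_1$ by adding to $P$, for each constraint in $C$, a rule with the same body and head $e$. Then $P_1\equiv_U P$, and $X$ is the only answer set of $R\cup P_1$ with $U$-part $X$. So $X\in S(P_1)$. By (a), $X$ stays preferred after adding $f\leftarrow e,\naf f$. The resulting program is equivalent over $U$ to $P\cup C$.

For (Mon), let $P\sqsubseteq_U P'$, and put $W=U\cup\At(P)$ and
\[
P_1=(P\oplus P')\cup\{\leftarrow s_2,\naf e\}.
\]
The constraint removes the second summand, so $P_1\equiv_W P$ and $X\cup\{s_1\}\in S(P_1)$. By (a), this set stays preferred after adding $e\leftarrow s_2$. That rule disables the constraint. The result is equivalent over $U$ to $P\oplus P'$, and hence, by~(\ref{eq:sum}), to $P'$. So $X\cap U\in S(P')|_U$.

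2. Let $\mathcal A=\{t\mid S([t])\neq\emptyset\}$. Given $P$, put $U=V\cup\At(P)$, take $X\subseteq U$, and let $P_X=P\cup\fix_U(X)$. The only possible answer set of $R\cup P_X$ is $X$, and $P_X\sqsubseteq_U P$. By (Con) and (Mon), therefore, $X\in S(P)$ iff $S(P_X)\neq\emptyset$.

The traces realised by $P_X$ are those that $P$ realises with $X$. Let $\Sigma$ be the sum of their programs $[t]$. By Lemma~\ref{lem:trace} and extensionality, $S(P_X)\neq\emptyset$ iff $S(\Sigma)\neq\emptyset$. If one of these traces is in $\mathcal A$, then $S(\Sigma)\neq\emptyset$ by (Mon), because $[t]\sqsubseteq_V\Sigma$. Conversely, a member of $S(\Sigma)$ contains the atom $s_t$ of some summand $[t]$. By (Con) it lies in $S(\Sigma\cup\{\leftarrow\naf s_t\})$. This program is equivalent over $V$ to $[t]$, so $t\in\mathcal A$.

3. Fix $P\sqsubseteq_U P'$ and $X\in S(P)$ with $X\cap U\notin S(P')|_U$. Given $\varphi$, put
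\[
P_\varphi=P\oplus(P'\cup G_\varphi).
\]
If $\varphi$ is unsatisfiable, then $P_\varphi$ is equivalent to $P$ over $U\cup\At(P)$, and so $X\cup\{s_1\}\in S(P_\varphi)$. If $\varphi$ is satisfiable, then $P_\varphi\equiv_U P'$, and so $X\cup\{s_1\}\notin S(P_\varphi)$.

4. Fix a counterexample $P,X,C$, and put $U=V\cup\At(P\cup C)$ and
\[
P_\varphi=(P\cup C)\oplus(P\cup\ex_U(X)\cup G_\varphi).
\]
The only answer set of $R\cup P_\varphi$ with $U$-part $X$ is $X\cup\{s_1\}$. If $\varphi$ is unsatisfiable, then $P_\varphi\equiv_U P\cup C$. If $\varphi$ is satisfiable, then $P_\varphi\equiv_U P$, because $X$ does not violate $C$. Hence $X\cup\{s_1\}\in S(P_\varphi)$ iff $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Lemma~\ref{lem:mc} shows that (a) implies (b). A rule not enabled by $X$ has no effect on (R1) and (R2), so (b) implies (a). Given (b), the program $T=\bigoplus_{t\in\mathcal A}[\bar t\,]$ is a modular compilation, by (\ref{eq:sum}) and~(\ref{eq:det}). Given (c), Lemma~\ref{lem:trace} yields (b) with $\mathcal A=\{t\mid T\text{ realises }\bar t\,\}$.

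Under (b), recognition consists in testing (R1) and (R2) for a fixed finite set of traces. If (b) fails, then (Mon) or (Con) fails, and Lemma~\ref{lem:mc} gives hardness.
\end{proof}

The compilation just obtained may be large, but it can be made small whenever any small translation exists. A \emph{polynomial translation} for $\sigma$ is a polynomial-time map $\mathcal T$ from ordered programs to programs such that $\sigma(\Pi)=\AS(\mathcal T(\Pi))|_{\At(R\cup P)}$. It may inspect and rewrite all of $\Pi$.

\begin{corollary}
Let $\sigma$ be extensional and obey Principle II for unnamed rules. If $\sigma$ has a polynomial translation, then a modular compilation can be computed from $(R,<)$ in polynomial time.
\end{corollary}

\begin{proof}
Take $\mathcal A$ as in Lemma~\ref{lem:mc}. Then $t\in\mathcal A$ iff $\mathcal T(R,<,[t])$ has an answer set, which is an NP property of $(R,<,t)$. By the Cook--Levin construction we can compute a formula $\varphi$ whose models encode exactly the traces in $\mathcal A$. Let its variables $\mathsf{mem}(a)$, $\mathsf{in}(a)$ and $\mathsf{pre}(b,a)$ say that $a$ occurs in the trace, that $a$ is an input, and that $b$ occurs before $a$. With $V=\{b_1,\dots,b_n\}$, let $T$ consist of $G_\varphi$ and, for $a,b\in V$,
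\[
\begin{array}{l}
a\leftarrow\mathsf{in}(a),\mathsf{ok}(b_1,a),\dots,\mathsf{ok}(b_n,a)\\
\mathsf{ok}(b,a)\leftarrow\naf\mathsf{pre}(b,a)\qquad\qquad \mathsf{ok}(b,a)\leftarrow b\\
\leftarrow\mathsf{mem}(a),\naf a\qquad\qquad\leftarrow a,\naf\mathsf{mem}(a).
\end{array}
\]
Once an answer set of $G_\varphi$ has fixed $t$, unfolding the atoms $\mathsf{ok}(b,a)$ turns these rules into $[\bar t\,]$. The claim follows from~(\ref{eq:det}).
\end{proof}

The first two lines follow the pattern of the control rules $c_1$--$c_3$ of \citet{dst00}. Delaying conclusions in this way, after an initial guess, thus suffices for every semantics covered by the corollary.

\section{From Principles to Order Preservation}

We now prove Theorem~\ref{thm:main}. In this section traces are taken over the set $V=\At(R^*)$ of tags. Define the \emph{status} of a set $K$ of atoms by
\[
\st(K)=\{p_r\mid K\text{ enables }r\}\cup\{d_r\mid K\text{ defeats }r\},
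\]
where $r$ ranges over $R$. Let $X$ be an answer set of $\Pi$. For $J\subseteq\Gamma$ and $h_J=\{h_g\mid g\in J\}$, the definition of $P^*$ gives
\begin{equation}\label{eq:star}
\Cn\bigl((P^*)^{X^*}\cup h_J\bigr)=H(J)\cup h_J\cup\st(H(J)).
\end{equation}
For $J=\Gamma$ this set is $X^*$. Call a trace $t$ \emph{proper} if $P^*$ realises $t$ with $X^*$ and $|t|\in\AS(R^*\cup[t])$.

\begin{lemma}\label{lem:proper}
The inputs of a proper trace are, in order, $h_{g_1},\dots,h_{g_m}$ for a grounded enumeration $g_1,\dots,g_m$ of\/ $\Gamma$. Each output preceded by exactly $i$ inputs lies in $\st(H_i)$.
\end{lemma}

\begin{proof}
In $R^*\cup[t]$, only $R^*$ can derive an input. So every input is some $h_g$ with $g\in\Gamma$. By (R2) and induction, each output follows from $(P^*)^{X^*}$ and the inputs before it. By~(\ref{eq:star}) it lies in the stated status. In particular, no $h_g$ is an output, so the inputs enumerate $h_\Gamma$. If $p_g$ came after $h_g$, then in $R^*\cup[t]$ each would be a prerequisite of the only rule for the other, and neither could be derived. So $p_{g_i}$ precedes $h_{g_i}$, and $H_{i-1}$ enables $g_i$.
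\end{proof}

The key step is that a single derivation certifies that $X$ is preferred, and that this certificate is valid for other programs too. Call $(\Pi',X')$ a \emph{variant} of $(\Pi,X)$ if $\Pi'$ has the names and order of $\Pi$ and contains no tags, and $X'$ is an answer set of $\Pi'$ with $\st'(X')=\st(X)$. Primes mark notions computed in $(\Pi',X')$. Variants have the same $\Gamma$ and the same $R^*$.

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be transparent, and determined by traces for $(R^*,<)$. If $X\in\sigma(\Pi)$, then $\Gamma$ has a grounded enumeration with the following property: every variant $(\Pi',X')$ with $\st(H_i)\subseteq\st'(H'_i)$ for $0\le i\le m$ satisfies $X'\in\sigma(\Pi')$.
\end{lemma}

\begin{proof}
By transparency $X^*\in\sigma(\Pi^*)$, so $P^*$ realises some $t\in\mathcal A$ with $X^*$. Since $[t]$ realises $t$ with $|t|$, the set $|t|$ is a preferred answer set of $(R^*,<,[t])$. Hence $t$ is proper. Take its enumeration from Lemma~\ref{lem:proper}.

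For a variant as stated, $(X')^*\cap V=|t|$. Equation~(\ref{eq:star}) for $\Pi'$ gives (R1). Together with Lemma~\ref{lem:proper} and the assumed inclusions, it gives (R2). So $(P')^*$ realises $t$ with $(X')^*$. Thus $(X')^*$ is preferred, and by transparency so is $X'$.
\end{proof}

By Theorem~\ref{thm:dich}, the lemma applies in parts 1 and~2 of Theorem~\ref{thm:main}. We build variants over fresh atoms $x_r,u_r,v_r$. To make the name $r$ \emph{inert} is to give it the rule $x_r\leftarrow u_r,\naf v_r$, adding the unnamed fact $u_r$ if $X$ enables $r$, and the unnamed fact $v_r$ if $X$ defeats $r$. An inert rule has its final status already in $H'_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $X\in\sigma(\Pi)$. We show that the enumeration of Lemma~\ref{lem:transfer} satisfies (C2). If not, there are $g=g_i$ and an overridden $z>g$ that $H_{i-1}$ does not defeat. Let $\Pi'$ have the rules
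\[
g:\ x_g\leftarrow\naf x_z,\qquad z:\ x_z\leftarrow\naf x_g,
\]
with all other names inert. Let $X'$ consist of the unnamed facts and the $x_r$ with $r\in\Gamma$. This is a variant. The status $\st'(H'_j)$ is $\st(X)\setminus\{d_z\}$ for $j<i$, and $\st(X)$ for $j\ge i$. Since $d_z\notin\st(H_j)$ for $j<i$, the lemma gives $X'\in\sigma(\Pi')$. But replacing $x_g$ by $x_z$ in $X'$ yields an answer set with the same generating rules, except that $z$ replaces $g$. This contradicts Principle~I.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $g_1,\dots,g_m$ witness $X\in\smin(\Pi)$. It remains a witness if we delete the named rules that $X$ does not enable, and Principle~II lets us restore them afterwards. So assume that every named rule is generating or overridden.

Put $k(g_i)=i$. For overridden $r$, let $k(r)$ be the least $i$ with $g_i<r$, or $m+1$ if there is none. By groundedness, (C2) and (C3), the set $H_{k(r)-1}$ enables $r$, and defeats $r$ if $r$ is overridden. Write $B_r=\{x_{g_j}\mid j<k(r)\}$. Let $\Pi'$ have the named rules
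\[
x_r\leftarrow B_r\quad(r\text{ generating}),\qquad x_r\leftarrow B_r,\naf v_r\quad(r\text{ overridden}),
\]
and the unnamed rules $v_r\leftarrow B_r$ for overridden $r$.

List the names by increasing $k$. Among equal values put the overridden rules first, higher before lower. We claim that $r'$ is listed before $r$ whenever $r<r'$. If $r'$ is overridden, then $k(r')\le k(r)$ by the definition of $k$ and transitivity, and ties are broken correctly. If $r'$ is generating, then $k(r')<k(r)$: either $k(r)=m+1$, or $g_{k(r)}\le r<r'$ and (C1) applies.

For the $n$-th name $r$ in the list, put $\lambda(x_r)=2n$ and $\lambda(v_r)=2n-1$. This map meets the conditions of Principle~S. So the answer set
\[
X'=\{x_g\mid g\in\Gamma\}\cup\{v_r\mid r\text{ overridden}\}
\]
of $\Pi'$ is preferred. Also $\st'(X')=\st(X)$. For $J\subseteq\Gamma$, the set $H'(J)$ enables or defeats $r$ only if $J$ contains $g_1,\dots,g_{k(r)-1}$, and then $H(J)\supseteq H_{k(r)-1}$. Hence
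\begin{equation}\label{eq:allJ}
\st'(H'(J))\subseteq\st(H(J))\quad\text{for all }J\subseteq\Gamma .
\end{equation}
Lemma~\ref{lem:transfer}, with the two programs exchanged, gives $X\in\sigma(\Pi)$.
\end{proof}

For part~3 we prove more than Principle~I requires, for use in the next section.

\begin{lemma}\label{lem:I}
Let $X$ and $Y$ be answer sets of\/ $\Pi$, and let $z\in R$ be generating for $Y$ but not for $X$. Suppose that every other rule generating for $Y$ alone is unnamed and basic. Suppose also that every rule generating for $X$ alone is either unnamed and basic, or named and below $z$. Then $z$ is overridden in $X$, but not defeated by $H(\{g\in\Gamma\mid g\not<z\})$. Consequently $X\notin\smax(\Pi)$.
\end{lemma}

\begin{proof}
Let $K=X\cap Y$. A basic rule enabled by $K$ is generating for both sets. So every rule other than $z$ that is enabled by $K$ and not defeated by $Y$ is generating for both, and has its head in $K$. If $X$ did not enable $z$, then $K$ would be closed under $(R\cup P)^Y$. This would give $Y\subseteq X$, although $X\neq Y$. So $z$ is overridden in $X$.

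In the same way, $K$ is closed under $P^X$. It also contains the head of each $g\in\Gamma$ not below $z$. So $H(\{g\in\Gamma\mid g\not<z\})\subseteq Y$, and this set does not defeat $z$. Since $H(\Gamma)$ does, some rule of $\Gamma$ is below $z$. In any enumeration, (C2) fails at the first such rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Principle~I follows from Lemma~\ref{lem:I}, and transparency from~(\ref{eq:star}). A rule not enabled by $X$ is neither generating nor overridden and changes no $H_i$, which gives Principle~II.

For Principle~S, list all generating rules so that each is enabled by the heads of earlier ones. Sort the list by the value of $\lambda$ on heads, keeping the order among ties. This preserves the property, so the named rules form a grounded enumeration. Moreover $H_{i-1}$ contains all atoms of $X$ of level below $\lambda(\head(g_i))$. If $g_i<r$, then all atoms of $r$ have such levels, so (C1)--(C3) hold.

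For extensionality, we show that each of the three semantics is determined by traces over $\At(R)$. Given a witnessing enumeration for $X$, list $H_0\cap\At(R)$ as outputs. Then, for $i=1,\dots,m$, list $\head(g_i)$ as an input unless it is already listed, followed by the rest of $H_i\cap\At(R)$ as outputs. The program $P$ realises this trace with $X$. Let $\mathcal A$ be the set of traces that arise in this way from some $P$ and $X$.

Suppose that $P'$ realises such a trace with $X'$. Then $X'$ agrees with $X$ on $\At(R)$, so it is closed under $R^{X'}$ and has the same generating and overridden named rules. By (R2) and induction, $H_i\cap\At(R)\subseteq H'_i$, and then $H'_m=X'$ by (R1). So the enumeration is grounded for $P'$, and $X'$ is an answer set of $R\cup P'$. Each of (C1)--(C3) carries over.
\end{proof}

It remains to compare the two bounds.

\begin{lemma}\label{lem:sort}
Let $g_1,\dots,g_m$ satisfy (C2). For $g\in\Gamma$, let $\ell(g)$ be the least $i$ with $g_i\le g$. There is an enumeration satisfying (C1) and (C2) in which each $g$ is preceded by $g_1,\dots,g_{\ell(g)-1}$.
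\end{lemma}

\begin{proof}
Sort $\Gamma$ by increasing $\ell$, putting higher before lower rules among ties. If $g<g'$, then $\ell(g')\le\ell(g)$, which gives (C1). If $j<\ell(g)$, then $\ell(g_j)\le j<\ell(g)$, so $g_j$ precedes $g$. Finally, an overridden $z>g$ is above $g_{\ell(g)}$. It is therefore defeated by the old $H_{\ell(g)-1}$, which gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
Let $\Pi$ be aligned and $X\in\smax(\Pi)$. Lemma~\ref{lem:sort} gives an enumeration with (C1) and (C2). By alignment, each $r\in R$ enabled by $X=H(\Gamma)$ is already enabled by $H(\{g\in\Gamma\mid g>r\})$. By (C1), these rules $g$ precede every $g_i\le r$. So the enumeration is grounded and satisfies (C3). Hence $\smax(\Pi)=\smin(\Pi)$, and parts 1 and~2 apply.
\end{proof}

\section{Further Issues and Refinements}

We first close the gap left on programs that are not aligned. We then drop Principle~II, weaken extensionality, and check that each hypothesis is needed.

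\subsection*{Prerequisites}

The remaining freedom is removed by two principles on prerequisites.

\begin{description}
\item[Principle P1.] A preferred answer set stays preferred when prerequisites are added to a named rule that is not generating for it.
\item[Principle P2.] If $X$ is preferred and $g<r$ are both generating for $X$, then $r$ can be enabled without $g$: that is, $\body^+(r)\subseteq\Cn(((R\setminus\{g\})\cup P)^X)$.
\end{description}

\begin{theorem}\label{thm:exact}
The semantics $\sD$ is the only extensional, transparent semantics that obeys Principles I, II, S, P1 and P2.
\end{theorem}

\begin{proof}
For $\sD$, the change in P1 preserves every witnessing enumeration, and P2 follows from (C1) and groundedness. Now let $\sigma$ have all the properties.

Let $X\in\sD(\Pi)$. Delete the prerequisites of the overridden named rules. Then $X$ is still an answer set and (C3) holds trivially, so $X$ is preferred by Theorem~\ref{thm:main}. Restoring the prerequisites by P1 gives $X\in\sigma(\Pi)$.

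Conversely, let $X\in\sigma(\Pi)$, and take the enumeration of Lemma~\ref{lem:transfer}. We have seen that it satisfies (C2). Suppose that $g=g_i<r\in\Gamma$ and that $H_{i-1}$ does not enable $r$. Take the variant with rules $g:\ x_g\leftarrow$ and $r:\ x_r\leftarrow x_g$, and all other names inert. Its status $\st'(H'_j)$ is $\st(X)\setminus\{p_r\}$ for $j<i$, and $\st(X)$ for $j\ge i$. So its answer set is preferred, contrary to P2. Together with groundedness, this shows that $H_{\ell(r)-1}$ enables $r$ for every $r\in\Gamma$. The enumeration of Lemma~\ref{lem:sort} is therefore grounded, and $X\in\sD(\Pi)$.
\end{proof}

\subsection*{Doing without Principle II}

Principle~II has been contested \citep{ss11,simko14}. Our next result replaces it by a bound on complexity. In default logic, strict knowledge does not count among the generating defaults. Accordingly, let \textbf{Principle I$^+$} be Principle~I with unnamed basic rules left out of both sets of generating rules. By Lemma~\ref{lem:I}, all of $\smin$, $\sD$ and $\smax$ obey it.

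\begin{theorem}\label{thm:noII}
Let $\sigma$ be extensional and transparent, and suppose that $\sigma\not\subseteq\smax$.
\begin{enumerate}
\item If $\sigma$ obeys Principle I, then recognition is NP-hard or coNP-hard for some fixed named part.
\item If $\sigma$ obeys Principle I$^+$, then recognition is coNP-hard for some fixed named part. So $\sigma$ has no polynomial translation unless $\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $X\in\sigma(\Pi)\setminus\smax(\Pi)$, and consider the named part $(R^*,<)$, with $V=\At(R^*)$.

1. The proof of part~1 of Theorem~\ref{thm:main} used Principle~II only to know that $\sigma$ is determined by traces for $(R^*,<)$. So that fails here, and Theorem~\ref{thm:dich} applies.

2. A polynomial translation puts recognition in NP. By Lemma~\ref{lem:mc}, it thus suffices to refute (Mon). Assume that (Mon) holds. Put $U=V\cup\At(P^*)$, $P_0=P^*\cup\ex_U(X^*)$ and $P_1=P^*\cup\fix_U(X^*)$, and let $e$ be a fresh atom. Then
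\[
P^*\equiv_U P_0\oplus(P_1\cup\{e\}).
\]
So, with $R^*$, this sum has a preferred answer set with $U$-part $X^*$. That answer set must contain $e$.

For each trace $t$ realised by $P_1$ we define a program $K_t$. If $t$ is not proper, let $K_t=[t]$; then $R^*\cup K_t$ has no answer set. If $t$ is proper, its enumeration violates (C2), say for $g$ and an overridden $z>g$. By Lemma~\ref{lem:proper}, $d_z$ comes after $h_g$ in $t$. Let $K_t$ consist of all outputs of $t$ except $d_z$, as facts, and the rules
\[
d_z\leftarrow h_g,\qquad d_g\leftarrow h_z .
\]
In both cases $K_t$ realises $t$ with $|t|=X^*\cap V$. Part~1 of Lemma~\ref{lem:trace}, with the fact $e$ counted as part of the context, and equation~(\ref{eq:sum}) give
\[
P_0\oplus(P_1\cup\{e\})\ \sqsubseteq_{V\cup\{e\}}\ P_0\oplus\bigoplus_t(K_t\cup\{e\}),
\]
where the right side is read as one sum. By (Mon), the right side has a preferred answer set that contains $e$ and has $V$-part $X^*\cap V$. It must be $|t|\cup\{e,s_t\}$ for a proper $t$. Replacing $h_g,d_z$ by $h_z,d_g$ in it gives another answer set. Apart from unnamed basic rules, the generating rules of the two differ only in that $z$ replaces $g$. This contradicts Principle~I$^+$.
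\end{proof}

The program $(b\leftarrow)<(c\leftarrow\naf b)$ has one answer set, which $\smax$ rejects. So the familiar loss of answer sets under prescriptive semantics has a general cause.

\begin{corollary}\label{cor:exist}
Let $\sigma$ be extensional and transparent, obey Principle I, and select an answer set whenever one exists. Then $\sigma$ violates Principle II, and some named part has no modular compilation of any size. If $\sigma$ obeys Principle I$^+$, it has no polynomial translation unless $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
By the example, $\sigma\not\subseteq\smax$. As shown above, $\sigma$ is then not determined by traces for $(R^*,<)$. Apply Theorems \ref{thm:dich} and~\ref{thm:noII}.
\end{proof}

\subsection*{Disjunctive contexts}

One may also admit contexts $Q$ with disjunctive heads, whose answer sets are minimal models of the reduct \citep{gl91}. This gives finer relations $\sqsubseteq^d_U$ and $\equiv^d_U$. Call $\sigma$ \emph{weakly extensional} if it is invariant under $\equiv^d_U$ in place of $\equiv_U$. A characterisation survives if Principle~I is stated for sets.

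\begin{description}
\item[Principle I$^s$.] Let answer sets $X$ and $Y$ have the generating rules $G\cup L$ and $G\cup\{z\}$, with $G$ disjoint from $L\cup\{z\}$. If every rule of $L$ is below $z$, then $X$ is not preferred.
\end{description}

Let $\ssep(\Pi)$ consist of the answer sets in which each overridden $z\in R$ is defeated by $H(\{g\in\Gamma\mid g\not<z\})$. Thus each $z$ may have its own, separate derivation, and $\smax\subseteq\ssep$. Call $<$ \emph{layered} if, for some integer ranking $\rho$, we have $r<r'$ iff $\rho(r)<\rho(r')$. Total orders are layered.

\begin{theorem}\label{thm:weak}
Among the weakly extensional, transparent semantics that obey Principles I$^s$, II and S, the least is $\smin$ and the greatest is $\ssep$. All of them agree with $\sD$ on aligned programs with a layered order.
\end{theorem}

\begin{proof}
Let $\sigma$ be such a semantics. Equation~(\ref{eq:sum}) and the equivalences in part~1 of Lemma~\ref{lem:mc} hold for disjunctive contexts too. So we have (Con), and (Mon) for $\sqsubseteq^d$.

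\emph{Transfer.} Let $X\in\sigma(\Pi)$, and let $(\Pi',X')$ be a variant with $\st(H(J))\subseteq\st'(H'(J))$ for \emph{all} $J\subseteq\Gamma$. We claim that $X'\in\sigma(\Pi')$. Let $V$ be the set of tags. Let $F$ be $P^*$ with constraints fixing $X^*$ on all its atoms and on $V$, and form $F'$ likewise from $(P')^*$ and $(X')^*$. By transparency, (Con) and two uses of (Mon), it suffices to show $F\sqsubseteq^d_V F'$.

So let $Q$ be a disjunctive context over $V$ with $X^*\in\AS(F\cup Q)$. Then $(X')^*$ is a model of $F'\cup Q$. Let $Z'\subseteq(X')^*$ be a model of its reduct. Put $A=Z'\cap V$, $J=\{g\mid h_g\in A\}$ and $Z=\Cn((P^*)^{X^*}\cup A)$. No $p_r$ or $d_r$ occurs in a body of $P^*$, so~(\ref{eq:star}) gives
\[
Z\cap V=A\cup\st(H(J))\subseteq A\cup\st'(H'(J))=A .
\]
Thus $Z\subseteq X^*$ is a model of the reduct of $F\cup Q$, and $Z=X^*$ by minimality. Hence $J=\Gamma$, and~(\ref{eq:star}) gives $Z'=(X')^*$. So $(X')^*\in\AS(F'\cup Q)$, which proves the claim.

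\emph{The bounds.} The proof of $\smin\subseteq\sigma$ goes through as before, since (\ref{eq:allJ}) covers all $J$. Now let $X\in\sigma(\Pi)$, let $z$ be overridden, and put $L=\{g\in\Gamma\mid g<z\}$. Suppose that $H(\Gamma\setminus L)$ does not defeat $z$. Then $H(J)$ defeats $z$ only if $J$ meets $L$; in particular $L\neq\emptyset$. Take the variant in which each $g\in L$ is $x_g\leftarrow\naf x_z$, the rule $z$ has head $x_z$ and body $\{\naf x_g\mid g\in L\}$, and all other names are inert. By the claim, its answer set with named generating rules $\Gamma$ is preferred. Replacing the $x_g$, $g\in L$, by $x_z$ contradicts Principle~I$^s$. So $\sigma\subseteq\ssep$.

\emph{The bounds are attained.} By Lemma~\ref{lem:I}, both obey Principle~I$^s$. Theorem~\ref{thm:main} gives the other properties of $\smin$. Transparency and Principle~II hold for $\ssep$ for the same reasons, and Principle~S holds since $\smin\subseteq\ssep$.

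For weak extensionality, let $M\subseteq\At(R)$ be closed under $R^M$. Call $A\subsetneq M$ \emph{bad} if either $A$ is closed under $R^M$, or there is a $z\in R$ overridden in $M$ such that $A$ contains the heads of all named rules generating for $M$ and not below $z$, yet does not defeat $z$. Let $Q_M$ consist of $\fix_{\At(R)}(M)$ and the rules $\bigvee(M\setminus A)\leftarrow A$ for all $A\subsetneq M$ that are not bad. The subsets of $M$ satisfying these rules are $M$ and the bad sets. So a model $X$ of $P$ with $X\cap\At(R)=M$ is an answer set of $P\cup Q_M$ iff no $Z\subsetneq X$ closed under $P^X$ meets $\At(R)$ in $M$ or in a bad set. Excluding $M$ and the first kind of bad set says that $X\in\AS(R\cup P)$. Excluding the second kind is the condition defining $\ssep$. Hence $\ssep(R,<,P)=\bigcup_M\AS(P\cup Q_M)$, which is invariant under $\equiv^d_U$.

\emph{Layered orders.} Let $\Pi$ be aligned and layered, and let $X\in\ssep(\Pi)$. Enumerate $\Gamma$ by decreasing rank. Then (C1) holds. The rules not below a given $z$ precede those below it, so (C2) holds. As in part~4 of Theorem~\ref{thm:main}, $X\in\smin(\Pi)$.
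\end{proof}

\subsection*{The hypotheses}

The bounds of Theorem~\ref{thm:main} need each of its five hypotheses. Selecting all answer sets violates only Principle~I, and selecting none violates only Principle~S. Next, reject $X$ just when the named generating rules of another answer set arise from those of $X$ by replacing one rule by a higher one. This descriptive semantics keeps a sole answer set, and violates only Principle~II.

Exempting from (C2), in the definition of $\smax$, the rules whose head lies in $X$ violates only transparency. (Principle~I survives because $\head(z)\notin X$ in Lemma~\ref{lem:I}.) This semantics selects $\{a,b\}$ for $(b\leftarrow)<(a\leftarrow\naf b)$ with the unnamed fact $a$. Lastly, $\ssep$ violates only extensionality. It selects $\{a_1,a_2\}$ for
\[
(a_1\leftarrow)<(b_1\leftarrow\naf a_2),\qquad(a_2\leftarrow)<(b_2\leftarrow\naf a_1),
\]
although both enumerations violate (C2).

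\section{Comparison with Related Work}

\citet{dst00,dst03} define $\sD$, compile it, and verify Principles I and~II. Our tags are modelled on theirs. \citet{sw03} place $\sD$ and the semantics of \citet{wzl00} and \citet{be99} in one hierarchy, with uniform descriptions by fixpoints, enumerations and translations. \citet{eflp03} give meta-interpreters for all three. These results start from a given semantics and derive its properties. Ours start from the properties and derive the semantics.

Our invariance conditions do exclude published proposals. The semantics of \citet{wzl00} suspends a preference once the head of the higher rule has been derived, and so is not transparent. That of \citet{be99} is not even weakly extensional. For $(b\leftarrow\naf a)<(a\leftarrow\naf b)$ it rejects $\{b\}$, but it accepts this set once the unnamed tautology $b\leftarrow b$ is added.

The closest work on principles is that of \citet{simko14}. He notes that the established semantics obeying Principle~I are all prescriptive, and constructs alternatives. One of them stays in NP and lets a rule be defeated only by derivations that avoid lower rules. Our $\ssep$ is a variant of this semantics, and Theorem~\ref{thm:weak} identifies it as an extreme case. The tension between Principle~II and the existence of preferred answer sets goes back to \citet{be99}; see also \citet{ss11}. \v{S}imko's Example~9 shows it by completing a one-sided defeat to a conflict with an inapplicable rule, a device that also underlies our test programs. We add that the same principles determine an entire derivation, and that avoiding this has a computational cost.

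\citet{rintanen98} shows that lexicographic priorities are harder than two order-based treatments in default logic. This concerns particular semantics, whereas Theorems \ref{thm:dich} and~\ref{thm:noII} concern all that meet their hypotheses. \citet{dw91} adapt Arrow's theorem to the aggregation of preferences over models, and \citet{dung16} axiomatises attack relations between prioritised arguments. Neither deals with compilation. The difference between $\ssep$ and $\smax$ resembles that between Pareto-optimal and completion-optimal database repairs \citep{scm12}.

Several of our tools have precedents. The programs $[t]$ are analogues of the trace operators of concurrent constraint programming \citep{srp91}. Sums behave like the forks of \citet{acfppv19}. Lemma~\ref{lem:trace} is related to the module theorem \citep{oj08}, but allows positive recursion between the parts. The hardness proofs follow the pattern of Rice's theorem, which \citet{bs00} carried over to complexity theory.

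\section{Conclusion}

We have shown that, for extensional semantics, modular compilation is equivalent to Principle~II for unnamed rules, and that recognition is NP-hard or coNP-hard beyond its reach. With transparency and Principles I, II and~S, a semantics is confined between $\smin$ and $\smax$. On aligned programs it must then select exactly the order-preserving answer sets. Under these assumptions, the prescriptive treatment of defeat follows from principles that do not mention the order of rule application.

Our characterisations concern static orders on finite normal programs. The proof of Theorem~\ref{thm:dich} never inspects the order, so it applies to any extensional way of selecting among the answer sets of $R\cup P$. Which principles determine a semantics for dynamic preferences, or for preferences among sets of rules, remains open.

\end{document}
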